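\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Can the Cross-Section Replace Time? Granger Causality with Many Common Covariates in Staggered Mixed Frequency Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Panel regressions on macroeconomic series can have more common covariates than time periods. This paper asks whether a large cross-section makes up for the missing periods. Suppose that $s$ of $K$ common high-frequency series matter and that $M=s\log(eK/s)/T$ is large. If all $N$ entities are observed on the same dates, $N$ has to be exponential in $M$. If their dates are staggered, a power of $M$ suffices, and we determine that power. The detection boundary of Granger causality tests is an explicit ellipsoid, defined by the jumps of the MIDAS weight function and its derivatives. The minimax squared estimation error is $M^2/N$ for Haar, $M^{2\lceil L/2\rceil}/N$ for Legendre, and $M^{2L}/N$ for trigonometric dictionaries of size $L$. A convex procedure attains these rates under heavy tails and two-way fixed effects. The sparse-group LASSO can be inconsistent in the same regime for every choice of tuning parameters, even without noise.
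\end{abstract}

\section{Introduction}

We study mixed frequency panel regressions in which the covariates are common to all entities and are numerous relative to the length of the panel. The question comes from \citet{BBGS}, who use the sparse-group LASSO (sg-LASSO) to test which variables Granger cause the errors in analysts' earnings forecasts. Their main findings concern macroeconomic series. Of their 26 predictors, 19 are the same for every firm. With four Legendre coefficients each, these account for 76 parameters, and the sample spans 70 quarters. Their theory assumes that the data are independent across firms, which excludes random common covariates, and their inference requires $s^2\log^2p/T\to0$. What can additional firms tell us about common covariates when there are too few quarters?

The answer depends on the calendar. Firms close their books and report on different days, so the same daily series enters their regressions through shifted lag windows. Let $s$ out of $K$ series be relevant, let the reporting season occupy a fraction $\phi$ of the period, and put
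\begin{equation}\label{eq:M}
M=\frac{s\log(eK/s)}{T},\qquad \delta_*=\frac{\phi}{M}.
\end{equation}
We consider short panels, $M\geq1$, and obtain four results, described here for short-memory covariates. First, with a single reporting date every method needs a cross-section that is exponential in $M$. Second, with staggered dates the minimax squared error is
\[
\frac{s\log(eK/s)}{NT}\left(\frac{M}{\phi}\right)^{2\nu-1},
\]
where the integer $\nu$ is determined by the dictionary of lag weights. Two periods are enough for consistency. Third, a causal effect can be detected if and only if its amplitude is at least of order $(NT)^{-1/2}(M/\phi)^{j+1/2}$, where $j$ is the order of the first discontinuous derivative of its weight function. Root-$NT$ inference is therefore impossible when $M\to\infty$, and hump-shaped effects are much harder to detect than front-loaded ones. Lastly, the sg-LASSO need not benefit from staggering at all. For hump-shaped weights it stays away from the truth however large $N$ is.

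The paper is related to three strands of the literature. For regularized MIDAS regressions, see \citet{BGS}, \citet{BBGS}, and \citet{BBGS26}. The last of these allows for common shocks and takes a restricted eigenvalue bound as an assumption. Our lower bounds show that the usual rate $s\log(eK/s)/(NT)$ is unattainable in short panels with common covariates. For micro responses to aggregate shocks, see \citet{AS} and \citet{AXW}. They ask when $N$ improves precision, with few observed shocks, one realization per period, and $T\to\infty$. The closest mathematical result is that of \citet{MS}, who bound the restricted eigenvalue of unit root regressors from below by a multiple of $1/(s\log p)$. Our regressors behave locally like random walks when $\nu=1$, and the same factor appears. We are not aware of earlier work on the effect of the reporting calendar, or on detection boundaries for common covariates in short panels. The general tools that we borrow are credited where they are used.

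Section~\ref{sec:model} presents the model and the estimator. Section~\ref{sec:oracle} contains the oracle inequality and the lower bounds, and Section~\ref{sec:test} treats Granger causality. Section~\ref{sec:conc} concludes. The proofs are collected in the Appendix.

\paragraph{Notation:} We write $[p]=\{1,\dots,p\}$, $|\cdot|_q$ for the $\ell_q$ norm, and $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The Euclidean norm of the coefficients of a polynomial $Q$ is $\|Q\|$. Positive constants $c,C$, including those implicit in $\lesssim$ and $\sim$, may change between lines. They depend only on the dictionary, on $q,c_0,C_0$ in the assumptions, and on the error probability $\epsilon$ in statements that involve it. They never depend on $N,T,K,s,m,\phi$, or $\sigma$.

\section{Mixed frequency panels with common covariates}\label{sec:model}

There are $T\geq2$ periods of $m$ days each. In period $t$, the information set of entity $i$ ends on day $mt+d_i$, where the reporting dates $d_i\in\{0,\dots,m-1\}$ are known. The $K$ daily series $x_{k,\tau}$ are common to all entities, and
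\begin{equation}\label{eq:model}
y_{i,t}=\alpha_i+\alpha'_t+\sum_{k=1}^K\frac1m\sum_{j=0}^{m-1}\omega(j/m;\beta_k)\,x_{k,mt+d_i-j}+u_{i,t},\qquad i\in[N],\ t\in[T].
\end{equation}
The effects $\alpha_i$ and $\alpha_t'$ are unrestricted, and a forecast horizon can be absorbed in the definition of $y_{i,t}$. Equal dates correspond to the timing in the model of \citet{BBGS}. We write the stacked regression term as $\mathbf X\beta=\sum_kX_k\beta_k$, with $X_k\in\R^{NT\times L}$. We call $\beta$ $s$-sparse if at most $s\in[K]$ of the vectors $\beta_k\in\R^L$ are nonzero.

The weight function is $\omega(z;b)=\sum_{l=0}^{L-1}b_lw_l(z)$. The dictionary $(w_l)$ is fixed and vanishes outside $[0,1)$. There is a finite set of knots $\mathcal A\subset[0,1]$, containing $0$ and $1$, such that on each interval $[a,a')$ between adjacent knots every $w_l$ is the restriction of a function in $C^\infty(\R)$. Collect the jumps of the $j$th derivative in the vector
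\[
\mathcal J_jb=\left(\omega^{(j)}(a+;b)-\omega^{(j)}(a-;b)\right)_{a\in\mathcal A}.
\]
The \emph{order} of the dictionary is the smallest integer $\nu$ such that $\mathcal J_0b=\dots=\mathcal J_{\nu-1}b=0$ implies $b=0$. We assume that it is finite. For Haar wavelets, $\nu=1$. For Legendre polynomials, $\nu=\lceil L/2\rceil$, since their span contains a nonzero multiple of $z^r(1-z)^r$ exactly when $2r<L$. For the trigonometric dictionary with $L=2r+1$ elements, $\nu=L$, since $\sin^{2r}(\pi z)$ has a zero of the largest possible multiplicity.

The covariates may be flows, such as returns, or levels, such as spreads. With order of integration $\iota\in\{0,1\}$, we write
\[
x_{k,\tau}=m^{1/2}v_{k,\tau}\quad(\iota=0),\qquad x_{k,\tau}=m^{-1/2}\sum_{\tau'=1}^{\tau}v_{k,\tau'}\quad(\iota=1),
\]
for $1\leq\tau<m(T+1)$. The scaling keeps the one-period variation of the regressors bounded as $m$ grows. Put $R=\nu+\iota$. Our results are expressed through the norms
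\begin{equation}\label{eq:norm}
\|b\|_\delta^2=\sum_{j=0}^{\nu-1}\delta^{2j+2\iota+1}|\mathcal J_jb|_2^2.
\end{equation}
For $\delta\in(0,1]$ and $x>0$, the definition of $\nu$ gives
\begin{equation}\label{eq:scale}
\min_{|b|_2=1}\|b\|_\delta^2\sim\delta^{2R-1},\qquad \|b\|^2_{x\delta}\leq(x+x^{2R-1})\|b\|_\delta^2.
\end{equation}

To see why jumps matter, take $\iota=0$ and a flat weight function. The regressors of two firms that report a few days apart differ only through the days at the two ends of the window. Each such comparison isolates a few daily shocks, so one period supplies many nearly independent observations. If the weight function vanishes smoothly at the ends, these shocks enter with small coefficients. The norm $\|b\|_\delta$ measures the signal that remains when the firms are a fraction $\delta$ of a period apart. We need enough comparisons of this kind.

\begin{assumption}[Calendar]\label{as:cal}
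There are disjoint blocks $I_1,\dots,I_J\subset\{0,\dots,m-1\}$, each consisting of $h$ consecutive days, such that for every $r\in[J]$: (i) $N_r=\#\{i:d_i\in I_r\}\geq c_0N/J$; (ii) the smallest eigenvalue of $N_r^{-1}\sum_{d_i\in I_r}p_ip_i^\top$ is at least $c_0>0$, where $p_i=(1,z_i,\dots,z_i^R)^\top$ and $z_i=(d_i-\min I_r)/h$.
\end{assumption}

Put $\delta=h/m\leq1/J$. The leading example is a \emph{regular season of length $\phi$}. In it, the dates fill $\phi m$ consecutive days, and each of these days is used by a number of entities of order $N/(\phi m)$. Assumption~\ref{as:cal} then holds for every $J\leq\phi m/(R+1)$, with $h=\lfloor\phi m/J\rfloor$ and $\delta\sim\phi/J$.

For $d_i\in I_r$, let $\mu_{r,i}$ be the last entry of $(\sum_{d_{i'}\in I_r}p_{i'}p_{i'}^\top)^{-1}p_i$, and set $\mu_{r,i}=0$ otherwise. Since $|\mu_{r,i}|\lesssim1/N_r$, these weights satisfy
\begin{equation}\label{eq:mu}
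\sum_i\mu_{r,i}z_i^l=\one\{l=R\}\quad(0\leq l\leq R),\qquad|\mu_r|_1\lesssim1,\qquad|\mu_r|_2^2\lesssim J/N.
\end{equation}
We compress the panel into the $n=J(T-1)$ contrasts
\[
\tilde y_{r,t}=n^{-1/2}\sum_i\mu_{r,i}(y_{i,t}-y_{i,t-1}),\qquad r\in[J],\quad 2\leq t\leq T,
\]
and define $\tilde X_k$ and $\tilde{\mathbf u}$ in the same way. Both sets of fixed effects drop out. Let $\Lambda$ be the positive definite matrix with $|\Lambda b|_2=\|b\|_\delta$, and put $Z_k=\tilde X_k\Lambda^{-1}$ and $\theta_k=\Lambda\beta_k$. Then $\tilde{\mathbf y}=\mathbf Z\theta+\tilde{\mathbf u}$ with $\mathbf Z=(Z_1,\dots,Z_K)$. Our estimator is $\hat\beta_k=\Lambda^{-1}\hat\theta_k$, where $\hat\theta$ solves
\begin{equation}\label{eq:est}
\min_{\vartheta\in\R^{KL}}|\tilde{\mathbf y}-\mathbf Z\vartheta|_2+\lambda W(\vartheta),\qquad W(\vartheta)=\sum_{k=1}^K\pi_k|\vartheta_k|_2,\qquad\pi_k=1\vee\|Z_k\|_\op.
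\end{equation}
This is a group square-root LASSO; see \citet{BCW} and \citet{BLS}. It is applied to the contrasts, and it penalizes the scaled jumps of the weight functions.

\section{Oracle inequalities and optimal rates}\label{sec:oracle}

\subsection{Upper bound}

Let $v_k=(v_{k,\tau})_\tau$, stack these vectors in $\mathbf v$, and put $u_t=(u_{i,t})_{i\in[N]}$.

\begin{assumption}[Data]\label{as:data}
(i) $\mathbf v=\mathbf f+A\zeta$, where $\mathbf f$ is independent of $\zeta$ and the eigenvalues of $AA^\top$ lie in $[1/C_0,C_0]$; (ii) $\zeta$ is a finite or infinite sequence of independent centered variables with unit variance and $\sup_l\E|\zeta_l|^q\leq C_0$ for some $q>2$; (iii) $\|\E v_kv_k^\top\|_\op\leq C_0$ for every $k$; (iv) $\|\E u_tu_t^\top\|_\op\leq\sigma^2$ for every $t$.
\end{assumption}

The term $A\zeta$ covers heavy-tailed vector linear processes whose spectral density is bounded above and below. The term $\mathbf f$ may contain strong factors and nonlinear dynamics. The errors must be weakly correlated across entities. They may have any serial dependence and need only two moments.

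\begin{theorem}\label{thm:upper}
For every $\epsilon\in(0,1)$ there are constants $C_1,C_2$ with the following property. Suppose that Assumptions~\ref{as:cal} and \ref{as:data} hold, $\beta$ is $s$-sparse, $M\geq1$, $J\geq C_2M$, and $\lambda=(C_1s)^{-1/2}$. Then with probability at least $1-\epsilon$,
\[
\sum_{k=1}^K\|\hat\beta_k-\beta_k\|_\delta^2\lesssim|\tilde{\mathbf u}|_2^2\lesssim\frac{\sigma^2J}{N}.
\]
\end{theorem}

The first inequality uses no assumption on $\mathbf u$, so it also covers approximation errors. There is no Fuk--Nagaev term that grows polynomially with $K$. The reason is that $n\sim s\log(eK/s)$ when $J\sim M$, so nothing is lost by treating the compressed noise as adversarial.

\subsection{Lower bounds}

We prove the lower bounds in the \emph{Gaussian benchmark}. In it, the variables $v_{k,\tau}\sim N(0,1)$ and $u_{i,t}\sim N(0,\sigma^2)$ are mutually independent, and the fixed effects are known to be zero.

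\begin{theorem}\label{thm:lower}
There are constants $c,C$ such that the following holds in the Gaussian benchmark with $K\geq Cs$. For each claim and every estimator $\check\beta$, there is an $s$-sparse $\beta$ under which the displayed inequality has probability at least $1/2$.
\begin{enumerate}
\item[(i)] If all dates lie within $\phi m$ consecutive days and $M\geq C\log(2/\phi)$, then for any given seminorm $\|\cdot\|$ on $\R^L$,
\[
\sum_{k=1}^K\|\check\beta_k-\beta_k\|^2\geq c\,\frac{\sigma^2M}{N}\max_{b\neq0}\frac{\|b\|^2}{\|b\|_{\delta_*}^2}.
\]
\item[(ii)] If there are $D$ distinct dates and $M\geq CD$, then
\[
|\check\beta-\beta|_2^2\geq c\,\frac{\sigma^2D}{N}\,e^{cM/D}.
\]
\end{enumerate}
\end{theorem}

Part (ii) with $D=1$ shows that equal dates require an exponentially large cross-section. For regular seasons, part (i) matches Theorem~\ref{thm:upper} with $J=\lceil C_2M\rceil$ in every seminorm. For the Euclidean norm, (\ref{eq:scale}) gives the following rate.

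\begin{corollary}\label{cor:rate}
Suppose that $K\geq Cs$ and that the season is regular with $C\log(2/\phi)\leq M\leq\phi m/C$. Then the minimax rate in probability for $|\check\beta-\beta|_2^2$ under Assumption~\ref{as:data} is
\[
\frac{\sigma^2s\log(eK/s)}{NT}\left(\frac{M}{\phi}\right)^{2R-1},
\]
and the estimator (\ref{eq:est}) attains it.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Dictionary & $\nu$ & Flows ($\iota=0$) & Levels ($\iota=1$)\\
\midrule
Haar & $1$ & $M^2/N$ & $M^4/N$\\
Legendre & $\lceil L/2\rceil$ & $M^{2\lceil L/2\rceil}/N$ & $M^{2\lceil L/2\rceil+2}/N$\\
Trigonometric & $L$ & $M^{2L}/N$ & $M^{2L+2}/N$\\
\bottomrule
\end{tabular}
\caption{Minimax squared error when $\sigma$ and $\phi$ are of order one.}\label{tab:rates}
\end{table}

The dictionaries in Table~\ref{tab:rates} are all orthogonal, and conventional oracle inequalities give them the same rate. In short panels their exponents differ. The impact multipliers $\omega(0;\beta_k)$ are easier to estimate than the full weight functions. Since $\omega(0;b)$ is an entry of $\mathcal J_0b$, Theorem~\ref{thm:upper} estimates them at the Haar rate whatever the dictionary. Some restriction on the lags is indispensable. The design has at most $mT$ distinct rows, so $sm$ unrestricted lag coefficients are not identified once $s>T$.

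\subsection{The sg-LASSO}

The sg-LASSO minimizes the mean squared residual in (\ref{eq:model}), with or without fixed effects, plus $2\lambda\Omega(\beta)$, where $\Omega(\beta)=\gamma|\beta|_1+(1-\gamma)\sum_k|\beta_k|_2$. The next result shows that it cannot replace (\ref{eq:est}).

\begin{theorem}\label{thm:sgl}
Take the Legendre dictionary with $L\geq3$, $\iota=0$, i.i.d.\ standard normal $v_{k,\tau}$, and any calendar with $D$ distinct dates. Let $b\neq0$ satisfy $\omega(0;b)=\omega(1-;b)=0$, and put $\beta_k=b\one\{k\leq s\}$. For every $\epsilon\in(0,1)$ there is a constant $C$ such that, if
\[
K\geq2s\vee CDT\qquad\text{and}\qquad s\log\frac{K}{DT}\geq CT,
\]
then the following holds with probability at least $1-\epsilon$. For all errors $\mathbf u$, all $\lambda>0$, and all $\gamma\in[0,1]$, every sg-LASSO solution satisfies
\[
|\hat\beta^{\rm sg}-\beta|_2\geq\frac{|\beta|_2}{4\sqrt L}.
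\]
\end{theorem}

For example, take $T=5$, $K=s^4$, and a regular season with $D=m=s^2$, and let $s\to\infty$. The estimator (\ref{eq:est}) is consistent once $N$ exceeds a power of $s$. The sg-LASSO is inconsistent for every $N$ and every data-driven tuning rule. Smooth weights on the relevant series can be imitated exactly, at a smaller penalty, by discontinuous weights on the irrelevant ones.

\section{Granger causality tests}\label{sec:test}

We now test $H_0:\beta_1=0$ when the nuisance parameter $(\beta_2,\dots,\beta_K)$ is $s$-sparse. We treat the first covariate as an identified shock.

\begin{assumption}[Shock]\label{as:shock}
(i) $T\geq5$ and $\mathbf f=0$; (ii) the vectors $(v_{k,\tau})_{k\in[K]}$ are independent over $\tau$; (iii) $v_1$ has entries of unit variance and is independent of $(v_2,\dots,v_K)$; (iv) $\mathbf u$ is independent of $\mathbf v$.
\end{assumption}

Compute $\hat\theta$ from the first $T_1=\lfloor T/2\rfloor$ periods, tuned as in Theorem~\ref{thm:upper} for sparsity $s+1$ and error probability $\epsilon/2$. Let $\tilde{\mathbf y}'$ and $Z_k'$ be the $n'$ contrasts with $t\geq T_1+3$, normalized by $n'^{-1/2}$. Put
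\[
\hat{\mathbf e}=\tilde{\mathbf y}'-\sum_{k\geq2}Z_k'\hat\theta_k,\qquad\Xi=\E[Z_1'Z_1'^\top].
\]
The matrix $\Xi$ is known, because $v_1$ has identity covariance. We reject $H_0$ when
\begin{equation}\label{eq:test}
|Z_1'^\top\hat{\mathbf e}|_2^2>\epsilon^{-1}\,\hat{\mathbf e}^\top\Xi\,\hat{\mathbf e}.
\end{equation}
As in \citet{CFJL}, the test is calibrated through the randomness of the tested covariate.

\begin{theorem}\label{thm:test}
For every $\epsilon\in(0,1/2)$ there are constants $c,C$ such that the following holds.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{as:cal}, \ref{as:data}, and \ref{as:shock}, the test (\ref{eq:test}) has size at most $\epsilon$. If $M\geq1$ and $J\geq CM$, its power is at least $1-\epsilon$ whenever
\[
\|\beta_1\|_\delta^2\geq C\frac{\sigma^2}{NT}.
\]
\item[(ii)] In the Gaussian benchmark, suppose that $K\geq Cs^3$, all dates lie within $\phi m$ consecutive days, and $M\geq C\log(2/\phi)$. Take any test of size at most $\epsilon$ and any $\beta_1$ with
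\[
\|\beta_1\|_{\delta_*}^2\leq c\frac{\sigma^2}{NT}.
\]
Then the power against $\beta_1$ is at most $2\epsilon$ for some $s$-sparse nuisance parameter.
\item[(iii)] In the Gaussian benchmark with $K\geq Cs^3$, $D$ distinct dates, and $M\geq CD$, the conclusion of (ii) holds whenever $|\beta_1|_2^2\leq c\sigma^2De^{cM/D}/(NTM)$.
\end{enumerate}
\end{theorem}

For a regular season and $J\sim M$ we have $\delta\sim\delta_*$. Parts (i) and (ii) then locate the detection boundary in every direction of $\R^L$:
\[
\sum_{j=0}^{\nu-1}\left(\frac{\phi T}{s\log(eK/s)}\right)^{2j+2\iota+1}|\mathcal J_j\beta_1|_2^2\ \sim\ \frac{\sigma^2}{NT}.
\]
One test attains the whole boundary without knowing the shape of the alternative. For flows, a weight function with a nonzero impact multiplier is detectable at amplitude $\sigma(NT)^{-1/2}(M/\phi)^{1/2}$. The Beta$(3,3)$ weight function used in the simulations of \citet{BBGS} belongs to the Legendre span for $L\geq5$, and it requires amplitude $\sigma(NT)^{-1/2}(M/\phi)^{5/2}$.

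The proof explains this loss. A sparse combination of observed common series can be statistically indistinguishable from an unobserved aggregate shock. Such a shock does not average out over entities, even though the errors $u_{i,t}$ are independent.

\section{Conclusions}\label{sec:conc}

A large cross-section can replace time periods when the covariates are common, at a price set by the calendar and the lag weights. The price is at least exponential with equal reporting dates and polynomial with staggered ones. We found its exact order for estimation and for Granger causality testing, and showed that heavy tails do not raise it.

The results have limits. The constants are not optimized, and the tuning uses an upper bound on $s$. The gains from staggering rely on the dictionary being accurate near its knots. The test requires the tested series to be independent of the other covariates, and lagged dependent variables are not covered. We therefore draw no conclusion about any particular empirical finding.

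\appendix
\begin{center}{\LARGE\textbf{APPENDIX}}\end{center}

\section{Proofs}

The lemmas used here are proved in Appendices~\ref{app:local} and \ref{app:ineq}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We treat the noise deterministically, as in \citet{PJ}. Let $S=\{k:\beta_k\neq0\}$ and $\Delta=\hat\theta-\theta$. Compare the objective (\ref{eq:est}) at $\hat\theta$ and at $\theta$. Since $W(\theta)-W(\hat\theta)\leq2W(\Delta_S)-W(\Delta)$,
\[
|\mathbf Z\Delta|_2+\lambda W(\Delta)\leq2|\tilde{\mathbf u}|_2+2\lambda W(\Delta_S)\leq2|\tilde{\mathbf u}|_2+2\lambda\Big(\sum_{k\in S}\pi_k^2\Big)^{1/2}|\Delta|_2.
\]
By (\ref{eq:Zbounds}) and Markov's inequality, $\sum_{k\in S}\pi_k^2\lesssim s$ with probability at least $1-\epsilon/4$. Let $c_1$ be the constant in Lemma~\ref{lem:re}. Choose the integer $C_1$ so large that, on this event, the last term above is at most $c_1|\Delta|_2/4$. Then choose $C_2$ so large that Lemma~\ref{lem:re} applies with $\bar s=C_1s$. This is possible because $n\geq JT/2\geq C_2s\log(eK/s)/2$. With probability at least $1-\epsilon/2$, the left side is then at least $c_1|\Delta|_2/2$. On both events, $|\Delta|_2\leq8|\tilde{\mathbf u}|_2/c_1$.

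Finally, $|\Delta|_2^2=\sum_k\|\hat\beta_k-\beta_k\|_\delta^2$, and $\E|\tilde{\mathbf u}|_2^2\leq4\sigma^2\max_r|\mu_r|_2^2\lesssim\sigma^2J/N$ by (\ref{eq:mu}). Markov's inequality at level $\epsilon/4$ completes the proof.
\end{proof}

For the remaining proofs, let $\Gamma(b)$ be the covariance matrix of $X_kb$ when the $v_{k,\tau}$ are i.i.d.\ standard normal. Put
\[
\mathcal I(b)=\log\det(I+\Gamma(b)/\sigma^2),
\]
and call $b$ \emph{hidden} if $\mathcal I(b)\leq MT/5$. By Lemma~\ref{lem:info}, there is a constant $c$ such that $b$ is hidden if
\begin{equation}\label{eq:hidden}
\|b\|_{\delta_*}^2\leq c\,\sigma^2M/N\qquad\text{or}\qquad|b|_2^2\leq c\,\sigma^2De^{cM/D}/N,
\end{equation}
under the conditions of parts (i) and (ii) of Theorem~\ref{thm:lower}, respectively. When $K/s\geq e^4$, a hidden $b$ satisfies $\mathcal I(b)\leq(s/4)\log(K/s)$.

Choose $s$ disjoint subsets of $\{2,\dots,K\}$, each of size $K_0=\lfloor(K-1)/s\rfloor\geq K/(2s)$. A word $w\in[K_0]^s$ selects one index from each subset. Let $\beta^w_k=s^{-1/2}b$ for the selected indices and $\beta_k^w=0$ otherwise. Then $\mathbf X\beta^w\sim N(0,\Gamma(b))$ for every $w$. Let $P_w$ be the law of $(\mathbf y,\mathbf v)$ under $\beta^w$. Let $Q_0$ be the law under which $\mathbf v$ is standard normal and $\mathbf y\sim N(0,\sigma^2I+\Gamma(b))$ is independent of $\mathbf v$.

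\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We combine Fano's inequality with a Gaussian capacity bound, as in \citet{WWR}. Fix a hidden $b$. At most $2^sK_0^{s/2}$ words lie within Hamming distance $s/2$ of a given word. Hence there is a set $\mathcal W$ of at least $(K_0/4)^{s/2}$ words with pairwise distances at least $s/2$. For large $K/s$, we have $\log|\mathcal W|\geq(s/3)\log(K/s)\geq8\log2$. Distinct words in $\mathcal W$ satisfy $\sum_k\|\beta_k^w-\beta_k^{w'}\|^2\geq\|b\|^2$.

The Kullback--Leibler divergence of $P_w$ from $Q_0$ is the mutual information between $\mathbf y$ and $\mathbf v$ under $P_w$, which equals $\mathcal I(b)/2$. By Fano's inequality, any guess of a uniformly drawn $w\in\mathcal W$ is wrong with probability at least
\[
1-\frac{\mathcal I(b)/2+\log2}{\log|\mathcal W|}\geq1-\frac38-\frac18=\frac12.
\]
Therefore $\sum_k\|\check\beta_k-\beta^w_k\|^2\geq\|b\|^2/4$ with probability at least $1/2$ for some $w$. Maximizing $\|b\|$ subject to (\ref{eq:hidden}) gives both claims.
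\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgl}]
Let $S=[s]$. Suppose that there is a $\beta'$, supported on the groups outside $S$, such that
\begin{equation}\label{eq:mimic}
\mathbf X\beta'=\mathbf X\beta,\qquad|\beta'|_1\leq s|b|_2/2.
\end{equation}
The vector $\hat\beta^{\rm sg}-\beta+\beta'$ has the same fit as $\hat\beta^{\rm sg}$, so its penalty cannot be smaller. This gives $\Omega(\hat\beta^{\rm sg}_S)\leq\Omega(\hat\beta^{\rm sg}_S-\beta)+\Omega(\beta')$, and hence
\[
s|b|_2\leq\Omega(\beta)\leq2\Omega(\hat\beta^{\rm sg}_S-\beta)+\Omega(\beta')\leq2\sqrt{Ls}\,|\hat\beta^{\rm sg}-\beta|_2+s|b|_2/2.
\]
This is the claim. It remains to show that (\ref{eq:mimic}) has a solution with probability at least $1-\epsilon$. Let $e_l$ be the coordinate vectors of $\R^L$ and put $\Gamma_*=\sum_l\Gamma(e_l)$. This matrix has rank at most $DT$, and $\Gamma(b)\preceq|b|_2^2\Gamma_*$.

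We first bound the length of $\mathbf X\beta$ in the geometry of $\Gamma_*$. Arrange $P=m(T+1)$ days on a circle. Then $X_kb$ is obtained from a circular convolution of $v_k$ by applying a row-selection matrix $\mathsf S$. Thus $\Gamma(b)=\mathsf S\Sigma_b\mathsf S^\top$ and $\Gamma_*=\mathsf S\Sigma_*\mathsf S^\top$, where $\Sigma_b$ and $\Sigma_*$ are circulant. Write $\Sigma_b=\Sigma_*^{1/2}\Theta\Sigma_*^{1/2}$. Here $\Theta$ is circulant with eigenvalues
\[
\Theta_f=\frac{|\hat\omega(f;b)|^2}{\sum_l|\hat w_l(f)|^2}\leq|b|_2^2,\qquad-P/2<f\leq P/2,
\]
where hats denote discrete Fourier transforms of the sampled weights and $0/0=0$.

The polynomial $\omega(\cdot\,;b)$ vanishes at both endpoints. Hence there is a $b'$ with $|b'|_2\lesssim|b|_2$ such that $m[\omega((j+1)/m;b)-\omega(j/m;b)]=\omega(j/m;b')$ for \emph{every} integer $j$. It follows that
\[
\Theta_f\leq\frac{|b'|_2^2}{m^2|1-e^{2\pi\mathrm if/P}|^2}\lesssim|b|_2^2\,(T/f)^2,\qquad f\neq0,
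\]
and so $\tr\Theta\lesssim T|b|_2^2$. With $\Gamma_*^+$ the pseudoinverse, $\Sigma_*^{1/2}\mathsf S^\top\Gamma_*^+\mathsf S\Sigma_*^{1/2}$ is an orthogonal projection. Therefore $\tr(\Gamma_*^+\Gamma(b))\leq\tr\Theta$. Since $\mathbf X\beta\sim N(0,s\Gamma(b))$, with probability at least $1-\epsilon/2$,
\begin{equation}\label{eq:rkhs}
(\mathbf X\beta)^\top\Gamma_*^+\mathbf X\beta\lesssim sT|b|_2^2.
\end{equation}

Next we use the fact that Gaussian polytopes contain large balls \citep{Gl}. Divide the series outside $S$ into $K'=\lfloor(K-s)/L\rfloor$ disjoint sets $\{k_0,\dots,k_{L-1}\}$, and form $\sum_lX_{k_l}e_l$ for each set. These $K'$ vectors are i.i.d.\ and standard normal in the range of $\Gamma_*$, equipped with the inner product $\Gamma_*^+$. Half-spaces of this space have VC dimension at most $d=2DT$. By the net theorem of \citet{BEHW}, $K'\geq d\vee8/p$ independent points meet every half-space of probability at least $p$, except with probability at most $2(2eK'/d)^d2^{-pK'/2}$.

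Take $p=(d/K')^{1/2}$. For large $K/(DT)$, the exceptional probability is at most $\epsilon/2$. Outside that event, the convex hull of the points contains the centered ball whose radius is the upper $p$-quantile of $N(0,1)$. This radius is at least $c\sqrt{\log(K/(DT))}$. Together with (\ref{eq:rkhs}), this yields a $\beta'$ supported outside $S$ with $\mathbf X\beta'=\mathbf X\beta$ and
\[
|\beta'|_1\lesssim|b|_2\sqrt{sT/\log(K/(DT))}.
\]
For large $C$, the condition $s\log(K/(DT))\geq CT$ gives (\ref{eq:mimic}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
(i) By Lemma~\ref{lem:design}, the contrasts of period $t$ involve $v_{k,\tau}$ only for $m(t-2)<\tau<m(t+1)$. The two samples therefore use disjoint days. Write $\hat{\mathbf e}=Z_1'\theta_1+\xi$, where
\[
\xi=\sum_{k\geq2}Z_k'(\theta_k-\hat\theta_k)+\tilde{\mathbf u}'.
\]
Under Assumption~\ref{as:shock}, $\mathbf Z'$ is independent of $\hat\theta$, and $Z_1'$ is independent of $\xi$. Hence $\E[|Z_1'^\top\xi|_2^2\mid\xi]=\xi^\top\Xi\xi$. Under $H_0$ we have $\hat{\mathbf e}=\xi$, and Markov's inequality gives the size bound.

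For the power, note that $n'\sim JT$. By Lemma~\ref{lem:design}, each of the $L$ columns of $Z_1'$ has the form $n'^{-1/2}Gv_1$ with $\|G\|_\op\lesssim1$. Thus $\|\Xi\|_\op\lesssim1/n'$. The same lemma and $\mathbf f=0$ give $\E|\mathbf Z'\vartheta|_2^2\lesssim|\vartheta|_2^2$ for every fixed $\vartheta$. By Theorem~\ref{thm:upper}, Markov's inequality, and (\ref{eq:Zbounds}), the following bounds hold together with probability at least $1-\epsilon$:
\[
|\xi|_2^2\lesssim\frac{\sigma^2J}{N},\qquad|Z_1'^\top\xi|_2\lesssim\frac{|\xi|_2}{\sqrt{n'}},\qquad c_1|\theta_1|_2\leq|Z_1'\theta_1|_2\lesssim|\theta_1|_2.
\]
On this event,
\[
|Z_1'^\top\hat{\mathbf e}|_2\geq c_1^2|\theta_1|_2-\frac{C\sigma}{\sqrt{NT}},\qquad(\hat{\mathbf e}^\top\Xi\hat{\mathbf e})^{1/2}\lesssim\frac{|\theta_1|_2}{\sqrt{n'}}+\frac{\sigma}{\sqrt{NT}}.
\]
Since $n'\geq J$ is large, the test rejects once $|\theta_1|_2=\|\beta_1\|_\delta$ exceeds a large multiple of $\sigma/\sqrt{NT}$.

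(ii) and (iii). Fix a hidden $b$, and let $\bar P_0$ be the average of $P_w$ over all words. We compare it with $Q_0$ by the second moment method; see \citet{ITV} and \citet{RXZ} for designs with independent rows. Let $\gamma_l$ be the eigenvalues of $\Gamma(b)$, and put $\kappa_l=\gamma_l/(\sigma^2+\gamma_l)$. In the eigenbasis, $dP_w/dQ_0$ is a product over the coordinates with $\gamma_l>0$. By Mehler's formula, its $l$th factor is $\sum_{j\geq0}\kappa_l^{j/2}H_j(Y_l)H_j(U_l^w)$. Here $H_j$ are the orthonormal Hermite polynomials, and $Y_l$ and $U_l^w$ are the standardized coordinates of $\mathbf y$ and $\mathbf X\beta^w$.

Suppose that $w$ and $w'$ agree in a fraction $\varrho$ of their positions. The pairs $(U_l^w,U_l^{w'})$ are then independent over $l$ and have correlation $\varrho$. Therefore
\[
\E_{Q_0}\left[\frac{dP_w}{dQ_0}\frac{dP_{w'}}{dQ_0}\right]=\prod_l\frac1{1-\varrho\kappa_l}\leq\prod_l(1-\kappa_l)^{-\varrho}=e^{\varrho\mathcal I(b)},
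\]
by convexity of $\varrho\mapsto-\log(1-\varrho\kappa)$. For independent uniform words, $s\varrho$ is binomial with parameters $s$ and $1/K_0$. Hence
\[
1+\chi^2(\bar P_0,Q_0)\leq\left(1+K_0^{-1}e^{\mathcal I(b)/s}\right)^s\leq\exp\left(2s(K/s)^{-3/4}\right).
\]
When $K\geq Cs^3$, the total variation distance between $\bar P_0$ and $Q_0$ is thus at most $\epsilon/3$.

Let $\bar P_1$ and $Q_1$ be the images of $\bar P_0$ and $Q_0$ under the map $\mathbf y\mapsto\mathbf y+\eta X_1b$, where $\eta=\epsilon/\sqrt{MT}$. Their distance is also at most $\epsilon/3$. The Kullback--Leibler divergence of $Q_1$ from $Q_0$ is
\[
\frac{\eta^2}{2}\tr\left[(\sigma^2I+\Gamma(b))^{-1}\Gamma(b)\right]=\frac{\eta^2}2\sum_l\kappa_l\leq\frac{\eta^2}{2}\mathcal I(b)\leq\frac{\epsilon^2}{10}.
\]
By Pinsker's inequality and the triangle inequality, $\bar P_0$ and $\bar P_1$ are within $\epsilon$ in total variation. The first is a mixture of null laws, and the second is a mixture of laws with $\beta_1=\eta b$. A test of size at most $\epsilon$ therefore has power at most $2\epsilon$ at some component of $\bar P_1$. Given $\beta_1$ as in (ii) or (iii), the vector $b=\beta_1/\eta$ satisfies (\ref{eq:hidden}) when the constant $c$ is small. This completes the proof.
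\end{proof}

\section{Local structure of MIDAS regressors}\label{app:local}

Set $v_{k,\tau}=0$ for $\tau\leq0$. For integer $j$, put $\psi_j=\omega(j/m;b)$ if $\iota=0$, and $\psi_j=m^{-1}\sum_{l\leq j}\omega(l/m;b)$ if $\iota=1$. In both cases,
\begin{equation}\label{eq:filter}
(X_kb)_{i,t}=m^{-1/2}\sum_\tau\psi_{mt+d_i-\tau}\,v_{k,\tau}.
\end{equation}
The sequence $\psi$ is bounded by $C|b|_2$, vanishes for $j<0$, and is constant for $j\geq m$.

\begin{lemma}\label{lem:decomp}
Let $h\in[m]$, $\delta=h/m$, and $j_a=\lceil ma\rceil$. Then
\[
\psi_j=\sum_{a\in\mathcal A}Q_a\left(\frac{j-j_a}{h}\right)\one\{j\geq j_a\}+\rho_j,
\]
where the $Q_a$ are polynomials of degree less than $R$ with $\delta\sum_a\|Q_a\|^2\sim\|b\|_\delta^2$. On any $h$ consecutive integers, $\rho$ is uniformly within $C\delta^R|b|_2$ of a polynomial of degree less than $R$. It equals such a polynomial if these integers avoid $[0,m+R]$.
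\end{lemma}

\begin{proof}
Suppose first that $\iota=0$. Put $P_a(z)=\sum_{l<\nu}(\mathcal J_lb)_az^l/l!$ and
\[
\omega^\circ(z)=\omega(z;b)-\sum_aP_a(z-a)\one\{z\geq a\}.
\]
The function $\omega^\circ$ has $\nu-1$ continuous derivatives, the last of which is Lipschitz. Its $\nu$th derivative is bounded by $C|b|_2$ and vanishes outside $[0,1]$. Take $\rho_j=\omega^\circ(j/m)$, and let $\nabla$ be the backward difference. Then
\begin{equation}\label{eq:rho}
|\nabla^R\rho_j|\lesssim m^{-R}|b|_2\one\{0\leq j\leq m+R\}.
\end{equation}
Take $Q_a(z)=P_a(\delta[z+(j_a-ma)/h])$. Shifting the argument by at most one changes the coefficient norm by a bounded factor. Hence $\|Q_a\|^2\sim\sum_{l<\nu}\delta^{2l}(\mathcal J_lb)_a^2$, as required.

For $\iota=1$, cumulate this decomposition and divide by $m$. The bound (\ref{eq:rho}) then holds with $R=\nu+1$. Each $Q_a$ is replaced by the polynomial $\tilde Q$ with $\tilde Q(-1/h)=0$ and $h[\tilde Q(z)-\tilde Q(z-1/h)]=\delta Q_a(z)$. On polynomials of degree at most $\nu$, consider the linear map $\tilde Q\mapsto(\tilde Q(-\eta),\eta^{-1}[\tilde Q(\cdot)-\tilde Q(\cdot-\eta)])$, interpreted as $(\tilde Q(0),\tilde Q')$ at $\eta=0$. It is injective and depends continuously on $\eta\in[0,1]$. By compactness, $\|\tilde Q\|\sim\delta\|Q_a\|$.

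Lastly, take any $h$ consecutive integers and interpolate $\rho$ at the first $R\wedge h$ of them. Summing the $R$th differences $R$ times bounds the error by $h^R$ times the maximum of $|\nabla^R\rho_j|$ over these integers. The remaining claims follow from (\ref{eq:rho}).
\end{proof}

The next lemma shows that the contrasts put all weight functions in the dictionary on the scale $\|\cdot\|_\delta$, with weakly correlated rows.

\begin{lemma}\label{lem:design}
Under Assumption~\ref{as:cal}, $\tilde X_kb=n^{-1/2}G(b)v_k$ for a deterministic matrix $G(b)$ whose row $(r,t)$ is supported on $m(t-2)<\tau<m(t+1)$. If $J\geq C$, then $\|G(b)\|_\op\lesssim\|b\|_\delta$, and every row has Euclidean norm at least $c\|b\|_\delta$.
\end{lemma}

\begin{proof}
By (\ref{eq:filter}), row $(r,t)$ is
\[
\tau\mapsto m^{-1/2}[g_r(\tau-mt)-g_r(\tau-mt+m)],\qquad g_r(x)=\sum_i\mu_{r,i}\psi_{d_i-x}.
\]
Since $\sum_i\mu_{r,i}=0$, the function $g_r$ vanishes for $|x|\geq m$. This gives the support. Use Lemma~\ref{lem:decomp} to write $g_r=\sum_ag_{r,a}+g_r^\circ$. By (\ref{eq:mu}), $|g_r^\circ(x)|\lesssim\delta^R|b|_2\one\{|x|\leq Cm\}$.

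Fix $r$ and $a$, and write $Q_a(z)=\sum_{l<R}q_lz^l$. After a translation by $\min I_r-j_a$, the term $g_{r,a}$ becomes
\[
g(x)=\sum_i\mu_{r,i}Q_a(z_i-x/h)\one\{hz_i\geq x\}.
\]
It vanishes for $x\geq h$. It also vanishes for $x\leq0$, by (\ref{eq:mu}). Thus $g_{r,a}$ is supported on $I_r-j_a$, and $|g|_2^2\lesssim h\|Q_a\|^2$. For the reverse inequality, consider the moments of order $l'<R$:
\[
\frac1h\sum_{x=0}^{h-1}g(x)(x/h)^{l'}=\sum_{l<R}q_l\Upsilon_{l,l'},\qquad\Upsilon_{l,l'}=h^{-l-l'-1}\sum_i\mu_{r,i}\sum_{x=0}^{hz_i}(hz_i-x)^lx^{l'}.
\]
The inner sum is at most $h^{l+l'+1}$. It is a polynomial in $hz_i$ of degree $l+l'+1$, with leading coefficient $l!\,l'!/(l+l'+1)!$. By (\ref{eq:mu}), the entries of $\Upsilon$ are bounded, vanish when $l+l'<R-1$, and equal $l!\,l'!/R!$ when $l+l'=R-1$. Hence $\Upsilon^{-1}$ is bounded. Each moment is at most $h^{-1/2}|g|_2$ in absolute value, so
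\begin{equation}\label{eq:edge}
m^{-1}|g_{r,a}|_2^2\sim\delta\|Q_a\|^2.
\end{equation}

In row $(r,t)$, the knot terms are supported on the sets $mt+I_r-j_a$ and $mt+I_r-j_a-m$. For large $J$, both $\delta$ and $1/m$ are small relative to the gaps between knots. These sets are then disjoint, except that the knot $1$ of period $t$ coincides with the knot $0$ of period $t-1$. After this pair is discarded, every knot is still represented. By (\ref{eq:edge}) and (\ref{eq:scale}), the row norm is at least
\[
c\|b\|_\delta-C\delta^R|b|_2\geq(c-C\delta^{1/2})\|b\|_\delta\gtrsim\|b\|_\delta.
\]

For the operator norm, split $G(b)$ into $2|\mathcal A|$ knot matrices and a remainder. The sets $mt+I_r$ are disjoint over $(r,t)$. Each knot matrix therefore has orthogonal rows, and its norm is at most $C\|b\|_\delta$. The remainder has entries of size at most $Cm^{-1/2}\delta^R|b|_2$, with at most $Cm$ nonzero entries per row and $CJ$ per column. By Schur's test, its norm is at most $CJ^{1/2}\delta^R|b|_2\leq C\delta^{R-1/2}|b|_2\lesssim\|b\|_\delta$.
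\end{proof}

\section{Small-ball and information inequalities}\label{app:ineq}

The first lemma is a variant of the small-ball bounds of \citet{RV}. We prove it under our moment condition.

\begin{lemma}\label{lem:sb}
Let $\zeta$ satisfy Assumption~\ref{as:data}(ii). For every matrix $B$ with finitely many rows and $\|B\|_\op\leq1$, and every vector $z$,
\[
\Pr\left(|B\zeta+z|_2^2\leq c\|B\|_F^2\right)\leq3\exp(-c\|B\|_F^2).
\]
\end{lemma}

\begin{proof}
By Taylor's formula, there is an $x_0>0$, depending only on $q$ and $C_0$, such that $|\E e^{\mathrm ix\zeta_l}|\leq e^{-x^2/4}$ for $|x|\leq2x_0$. Put $\chi(x)=|x|\wedge(2x_0-|x|)_+$. Then $|\E e^{\mathrm ix\zeta_l}|\leq e^{-\chi(x)^2/4}$ for all $x$. Let $B_l$ be the columns of $B$, let $g$ be an independent standard normal vector, and put $F(g)^2=\sum_l\chi(g^\top B_l)^2$. Then
\[
\E e^{-|B\zeta+z|_2^2/2}=\E e^{\mathrm ig^\top(B\zeta+z)}\leq\E e^{-F(g)^2/4}.
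\]
The function $F$ is $1$-Lipschitz. Since $|B_l|_2\leq1$, we have $\E F^2\geq c'\|B\|_F^2$ with $c'=\E[g_1^2\one\{|g_1|\leq x_0\}]$. The Gaussian Poincar\'e inequality gives $(\E F)^2\geq\E F^2-1$, and Gaussian concentration gives $\Pr(F\leq\E F/2)\leq e^{-(\E F)^2/8}$. Hence
\[
\E e^{-F^2/4}\leq2e^{-(\E F)^2/16}\leq3e^{-c'\|B\|_F^2/16}.
\]
Markov's inequality gives the claim with $c=c'/32$.
\end{proof}

\begin{lemma}\label{lem:re}
Suppose that Assumptions~\ref{as:cal} and \ref{as:data}(i)--(iii) hold and $J\geq C$. There is a constant $c_1$, not depending on $\epsilon$, such that for every $k$ and every fixed $\vartheta$,
\begin{equation}\label{eq:Zbounds}
\E\|Z_k\|_F^2\lesssim1,\qquad\Pr(|\mathbf Z\vartheta|_2<c_1|\vartheta|_2)\leq3e^{-c_1n}.
\end{equation}
If $\bar s\geq s$ is an integer and $n\geq C\bar s\log(eK/s)$, then with probability at least $1-\epsilon/2$,
\[
\frac{c_1}{2}|\vartheta|_2\leq|\mathbf Z\vartheta|_2+\bar s^{-1/2}W(\vartheta)\qquad\text{for all }\vartheta\in\R^{KL}.
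\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:design} and Assumption~\ref{as:data}(iii). Next, $\mathbf Z\vartheta=n^{-1/2}\mathbf G\mathbf v$ with $\mathbf G=(G(\Lambda^{-1}\vartheta_1),\dots,G(\Lambda^{-1}\vartheta_K))$. By Lemma~\ref{lem:design}, $\|\mathbf GA\|_\op\lesssim|\vartheta|_2$ and $\|\mathbf GA\|_F^2\gtrsim n|\vartheta|_2^2$. Applying Lemma~\ref{lem:sb} conditionally on $\mathbf f$ proves (\ref{eq:Zbounds}).

We pass to all sparse vectors by random rounding, as in \citet{Li}. With probability at least $1-\epsilon/4$, we have $\|\mathbf Z\|_F^2\leq C'K$ for a constant $C'$. Choose $\eta>0$ so that $\eta\sqrt L\leq1/4$ and $\eta\sqrt{C'}\leq c_1/4$. Put $s'=\bar s\wedge K$. Let $\mathcal N$ consist of the $s'$-sparse vectors of norm at most $2$ whose entries are integer multiples of $\eta K^{-1/2}$. A volume comparison gives
\[
|\mathcal N|\leq\binom K{s'}\left(C\eta^{-1}\sqrt{K/s'}\right)^{Ls'}\leq\exp\left(C\bar s\log(eK/s)\right).
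\]
By (\ref{eq:Zbounds}) and the union bound, $|\mathbf Z\vartheta|_2\geq c_1|\vartheta|_2$ on all of $\mathcal N$ with probability at least $1-\epsilon/4$. Fix $\mathbf Z$ in both events.

Given an $s'$-sparse unit vector $\vartheta$, round its entries to neighboring grid points, independently and without bias. The result $\vartheta'$ belongs to $\mathcal N$ and satisfies
\[
|\vartheta'-\vartheta|_2\leq1/4,\qquad\E|\mathbf Z(\vartheta'-\vartheta)|_2^2\leq\eta^2\|\mathbf Z\|_F^2/K\leq(c_1/4)^2.
\]
Choosing a suitable realization gives $|\mathbf Z\vartheta|_2\geq3c_1/4-c_1/4=c_1/2$.

We pass to arbitrary $\vartheta\neq0$ by Maurey's argument, as in \citet{Ol} and \citet{LM}. With probability $\pi_k|\vartheta_k|_2/W(\vartheta)$, let the random vector $Y$ equal $W(\vartheta)\vartheta_k/(\pi_k|\vartheta_k|_2)$ in group $k$ and zero elsewhere. Then $\E Y=\vartheta$ and $|\mathbf ZY|_2\leq W(\vartheta)$. The average $\bar Y$ of $\bar s$ independent copies is $s'$-sparse. Therefore
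\[
\frac{c_1^2}4|\vartheta|_2^2\leq\frac{c_1^2}4\E|\bar Y|_2^2\leq\E|\mathbf Z\bar Y|_2^2\leq|\mathbf Z\vartheta|_2^2+W(\vartheta)^2/\bar s.\qedhere
\]
\end{proof}

The last lemma bounds the information that the entire panel carries about one common series. It requires no regularity of the calendar.

\begin{lemma}\label{lem:info}
(i) Suppose that all dates lie within $\phi m$ consecutive days, $M\geq1$, and $\|b\|_{\delta_*}^2\leq\eta\sigma^2M/N$ for some $\eta\in(0,1]$. Then
\[
\mathcal I(b)\lesssim T\left\{\eta^{1/(2R)}M+\log(2M/\phi)\right\}.
\]
(ii) If there are $D$ distinct dates, then $\mathcal I(b)\leq DT\log\left(4+CN|b|_2^2/(D\sigma^2)\right)$.
\end{lemma}

\begin{proof}
For a subspace $U\subset\R^{NT}$, let $\Gamma_U$ be the compression of $\Gamma(b)$ to $U$, and put $\mathcal I_U=\log\det(I+\Gamma_U/\sigma^2)$. By Fischer's determinant inequality, $\mathcal I(b)$ is at most the sum of $\mathcal I_U$ over any orthogonal decomposition of $\R^{NT}$. By concavity,
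\begin{equation}\label{eq:conc}
\mathcal I_U\leq d\log\left(1+\frac{\tr\Gamma_U}{d\sigma^2}\right)\qquad\text{whenever }d\geq\dim U.
\end{equation}
We also need a version for $U=V\otimes\R^T$, where $V\subset\R^N$ and $\dim V\leq d$. Consider the map that keeps the first period and differences the others. It preserves $U$ and its orthogonal complement, has determinant one on $U$, and has norm at most two. By (\ref{eq:filter}), each entry of the image of $X_kb$ has variance at most $C|b|_2^2$. Multiplying $I+\Gamma_U/\sigma^2$ by this map on the left and by its transpose on the right, and then using concavity, gives
\begin{equation}\label{eq:top}
\mathcal I_{V\otimes\R^T}\leq dT\log\left(4+\frac{CN|b|_2^2}{d\sigma^2}\right).
\end{equation}
Part (ii) follows by taking $V$ to be the space of functions of $d_i$, since $X_kb$ then lies in $V\otimes\R^T$.

For part (i), bisect the season repeatedly. At level $\ell$ there are at most $2^\ell$ cells, each of at most $h_\ell=\lceil\phi m2^{-\ell}\rceil$ days. Stop at the first level $\bar\ell$ with $h_{\bar\ell}=1$. Let $V_\ell\subset\R^N$ consist of the vectors that are, on each cell, polynomials in $d_i$ of degree less than $R$. These spaces are nested, $\dim V_\ell\leq R2^\ell$, and $X_kb\in V_{\bar\ell}\otimes\R^T$.

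Fix a period $t$ and a cell of at most $h$ days, and put $\delta=h/m$. For each $\tau$, apply Lemma~\ref{lem:decomp} to the function $d\mapsto\psi_{mt+d-\tau}$ on that cell. The term of knot $a$ is a polynomial except for at most $h$ values of $\tau$, for which it is bounded by $C\|Q_a\|$. The remainder is a polynomial except for at most $Cm$ values of $\tau$, for which it is within $C\delta^R|b|_2$ of one. By (\ref{eq:filter}), the regressor is therefore approximated on the cell by a random polynomial of degree less than $R$. At every date, the mean squared error is at most
\[
C\Big(\delta\sum_a\|Q_a\|^2+\delta^{2R}|b|_2^2\Big)\lesssim\|b\|_\delta^2.
\]

Put $U_\ell=(V_\ell\ominus V_{\ell-1})\otimes\R^T$ and $x_\ell=2^\ell/M$ for $1\leq\ell\leq\bar\ell$. Since $h_{\ell-1}/m\leq4\delta_*/x_\ell$, the last bound and (\ref{eq:scale}) give
\[
\tr\Gamma_{U_\ell}\lesssim NT\left(x_\ell^{-1}+x_\ell^{1-2R}\right)\|b\|_{\delta_*}^2.
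\]
Apply (\ref{eq:conc}) with $d=R2^\ell T$, and put $x_*=\eta^{1/(2R)}$. Since $\eta\leq x_*^2$,
\[
\sum_{\ell=1}^{\bar\ell}\mathcal I_{U_\ell}\leq RMT\sum_{\ell=1}^{\bar\ell}x_\ell\log\left(1+C(x_*/x_\ell)^2+C(x_*/x_\ell)^{2R}\right)\lesssim MTx_*.
\]
The last step holds because the $x_\ell$ form a geometric sequence. The summands are at most $Cx_\ell\log(2x_*/x_\ell)$ for $x_\ell\leq x_*$, and at most $Cx_*^2/x_\ell$ otherwise.

Finally, (\ref{eq:scale}) gives $N|b|_2^2/\sigma^2\lesssim M\delta_*^{1-2R}$. By (\ref{eq:top}) with $d=R$, the space $V_0\otimes\R^T$ contributes at most $CT\log(2M/\phi)$. Adding the two contributions proves (i).
\end{proof}

\end{document}
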